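\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fagg}{\hat f_{\mathrm{agg}}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large\bf A short proof of consistency for the combined density estimator
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cholaquidis, Fraiman, Ghattas and Kalemkerian combine several density estimators by counting observations in an $\epsilon$-neighborhood of an estimated level set. Their proof of mean square consistency goes through a convergence theorem for $\sigma$-algebras and an approximation of the neighborhoods by finite nets. We derive their theorem from one elementary finite-sample inequality. The argument bounds the limiting mean squared error by $\epsilon^2$, and it does not need their compactness and boundary assumptions. Initial estimators that are not probability densities are also treated.
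\end{abstract}

\section{Introduction}

Several estimators of a density $f$ can be combined linearly, see for instance \cite{rt}, or they can be used to decide which observations are relevant at a given point. The second strategy was introduced for classification by \cite{moj} and carried over to regression by \cite{biau}. For densities it is due to \cite{cfgk}, hereafter CFGK. Their estimator at $x$ is the empirical mass, per unit volume, of the set $B(\epsilon,x)$ on which every initial estimator stays within $\epsilon$ of its value at $x$.

The main result of CFGK, their Theorem 1, says that this estimator approaches in $L^2$ the best predictor $T$ of $f(X)$ based on the initial estimators. Its proof rests on two lemmas. One shows that $T$ approaches $f(X)$, using a criterion of \cite{alonso} for the convergence of $\sigma$-algebras. The other uses compactness and finite nets to squeeze $B(\epsilon,x)$ between two neighborhoods of the true level set. We give a proof that rests instead on two observations:
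\begin{itemize}
\item[1)] To bound the bias there is no need to locate $B(\epsilon,x)$. Whatever this set looks like, the average over it of an initial estimator $f_1$ is within $\epsilon$ of $f_1(x)$. Averaging $f$ instead of $f_1$ costs at most their $L^1$ distance divided by the volume.
\item[2)] Being a best predictor, $T$ is at least as close to $f(X)$ as a truncation of $f_1(X)$. Its convergence is then a case of bounded convergence.
\end{itemize}

The other ingredients are known. The variance bound is that of CFGK. The optimality of $T$ is the idea behind Proposition 2.1 of \cite{biau} and Proposition 1 of CFGK. The passage from pointwise to $L^1$ convergence is due to \cite{scheffe}, and the two-sided use of Fatou's lemma is classical, see \cite{pratt}. Regression versions of the theorem have been obtained by Stone's method, see \cite{has}, but there the normalization is a count and not a volume. For densities we know of no proof other than that of CFGK. Our comparisons and statement numbers refer to the arXiv version of their paper.

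Section \ref{notat} fixes the notation. In Section \ref{comb} we recall the estimator and state the inequality (Subsection \ref{bound}) and the consistency theorems (Subsection \ref{cons}). Section \ref{models} shows what can happen when the initial estimators are not densities, and Section \ref{final} contains some closing comments. The proofs are in the Appendix and use only basic measure theory.

\section{Notation}\label{notat}

We write $\mu$ for Lebesgue measure on $\mathbb{R}^d$, $\omega_d$ for the volume of the unit ball and $\ind_S$ for the indicator of a set $S$. Integrals are taken with respect to $\mu$. For a random variable $Z$ we put $\|Z\|_2=(\E Z^2)^{1/2}$. Given a density $f$, let $P_X(S)=\int_S f$ and
$$B^*(\epsilon,x)=\{y:|f(y)-f(x)|<\epsilon\}.$$
A finite number divided by $\infty$ is $0$.

\section{The combined estimator}\label{comb}

The setting is that of CFGK. The vectors $X,X_1,X_2,\dots$ are independent, with a common density $f\le C<\infty$. From $\mathcal{D}_k=\{X_1,\dots,X_k\}$ one builds estimators $\mathbf{f_k}=(f_1,\dots,f_M)$. These are real Borel functions of $x$ and $\mathcal{D}_k$, and their dependence on $k$ is left implicit. For $\epsilon>0$, the next $l$ observations are used to form
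\begin{align*}
B(\epsilon,x)&=\{y:|f_m(y)-f_m(x)|<\epsilon \text{ for } m=1,\dots,M\},\\
\fagg(x)&=\frac{1}{l\,\mu(B(\epsilon,x))}\sum_{j=1}^l \ind_{B(\epsilon,x)}(X_{k+j}).
\end{align*}
We abbreviate
$$B=B(\epsilon,X),\qquad A=\frac{P_X(B)}{\mu(B)},\qquad T=\E[f(X)\mid \mathbf{f_k}(X)].$$
Nothing below changes if $T$ is also conditioned on $\mathcal{D}_k$.

\subsection{A finite-sample bound}\label{bound}

We go from $\fagg(X)$ to $T$ by way of $A$ and $f(X)$. The order of the estimators is arbitrary, so any of them can play the role of $f_1$.

\begin{prop}\label{main}
Suppose that $\mu(B)\ge v$ a.s.\ for a constant $v>0$, and put
$$r=\Big\|\min\Big\{C,\ |f_1(X)-f(X)|+\frac1v\int_B|f_1-f|\Big\}\Big\|_2 .$$
Then
\begin{align}
\|\fagg(X)-A\|_2&\le \sqrt{C/(lv)},\label{var}\\
\|A-f(X)\|_2&\le \epsilon+r,\label{bias}\\
\|f(X)-T\|_2&\le \big\|\min\{C,|f_1(X)-f(X)|\}\big\|_2\le r.\label{proj}
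\end{align}
In particular,
\begin{equation}\label{sum}
\|\fagg(X)-T\|_2\le \epsilon+2r+\sqrt{C/(lv)}.
\end{equation}
\end{prop}

\subsection{Consistency}\label{cons}

From now on $k=k(l)\to\infty$ as $l\to\infty$, at any rate.

\subsubsection{Assumptions}

The hypotheses of CFGK are the following. The last one has no label in their paper.
\begin{itemize}
\item[H1] For each $\epsilon>0$ there is a constant $\delta_0(\epsilon)>0$ such that, a.s., $|f_m(x)-f_m(y)|<\epsilon$ for all $k$ and $m$ whenever $\|x-y\|<\delta_0(\epsilon)$.
\item[H2] For $\mu$-almost every $x$ and every $m$, $f_m(x)\to f(x)$ a.s.\ as $k\to\infty$.
\item[K1] The law of $f(X)$ has no atoms.
\item[R] At each point $x$ of convergence in H2, and for all $\epsilon$ below some $\epsilon_0(x)>0$, the sets $B^*(\epsilon,x)$ and (a.s.) $B(\epsilon,x)$ have compact closure, and $\mu[B^*(\epsilon+\gamma,x)\setminus B^*(\epsilon-\gamma,x)]\to0$ as $\gamma\to0$.
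\end{itemize}
Their Theorem 1 states that, for density estimators satisfying these four conditions,
\begin{equation}\label{goal}
\lim_{\epsilon\to0}\lim_{l\to\infty}\E|\fagg(X)-T|^2=0.
\end{equation}
We first take a density estimator to be a probability density, as are the kernel estimators that CFGK aggregate. Then R is superfluous, and K1 serves only to make the inner limit exist.

\begin{theo}\label{th1}
Assume H1 and H2, and let $f_1$ be a probability density for each $k$. Then, for every $\epsilon>0$,
\begin{equation}\label{eps2}
\limsup_{l\to\infty}\E|\fagg(X)-T|^2\le\epsilon^2 .
\end{equation}
If K1 also holds, this upper limit is a limit, and so \eqref{goal} holds.
\end{theo}

One may also allow arbitrary real functions as estimators. In that case the compactness of $\overline{B(\epsilon,x)}$ in R has to be understood uniformly in $k$, for otherwise \eqref{goal} is false (Section \ref{models}). This is how CFGK use it, since the net in the proof of their Lemma 2 is held fixed as $k$ grows. The following weak form is enough.
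\begin{itemize}
\item[H3] For $\mu$-almost every $x$, a.s., there are an $\epsilon>0$ and a bounded set that contains $B(\epsilon,x)$ for all large $k$.
\end{itemize}

\begin{theo}\label{th2}
For real-valued estimators satisfying H1, H2 and H3,
$$\lim_{\epsilon\to0}\limsup_{l\to\infty}\E|\fagg(X)-T|^2=0 .$$
\end{theo}

\begin{rem}
By \eqref{var} and \eqref{bias}, the bound \eqref{sum} also holds with $f(X)$ in place of $T$. So do both theorems, with the same proofs. Thus the mean square consistency of $\fagg$ for $f$ follows directly, without an oracle inequality.
\end{rem}

\section{Models with unnormalized estimators}\label{models}

The two models below explain the form of Theorem \ref{th2}. They play no part in the proofs of the theorems. In both, $d=1$, $f(x)=e^{-|x|}/2$ and $k=l$.
\begin{itemize}
\item[1] $M=1$ and $f_1(x)=f(x)+f(x-k)$.
\item[2] $M=2$, with $f_m(x)=f(x)+mf(x-k)$ for odd $k$, and $f_m=f$ for even $k$.
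\end{itemize}

\begin{prop}\label{ex}
Both models satisfy H1, H2, K1 and, for each $k$ separately, R. In model 1, $\liminf_l\E|\fagg(X)-T|^2\ge 1/48$ for every $\epsilon>0$. Model 2 also satisfies H3, but $\lim_l\E|\fagg(X)-T|^2$ does not exist for any $\epsilon\in(0,1/2)$.
\end{prop}

Hence, for general real-valued estimators, compactness for each $k$ does not suffice, and the inner limit in \eqref{goal} has to be read as an upper limit.

\section{Final Remarks}\label{final}

\begin{itemize}
\item[1)] The proof of \eqref{eps2} never compares $B(\epsilon,x)$ with $B^*(\epsilon,x)$, and it uses H2 only for $f_1$. One consistent estimator in the family is therefore enough for that bound.
\item[2)] Since \eqref{sum} holds for finite samples, $\epsilon$ may depend on $l$. Under H1 and H2, take $\epsilon_l\to0$ and $v_l=\omega_d\delta_0(\epsilon_l)^d$. The error tends to $0$ provided that $lv_l\to\infty$ and $v_l^{-1}\int|f_1-f|\to0$ in probability.
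\item[3)] We have not considered the smoothed estimator or the central limit theorem of CFGK.
\end{itemize}

\section{Appendix}

\noindent\textit{Proof of Proposition \ref{main}}

Note that $0\le A\le C$. Given $X$ and $\mathcal{D}_k$, the count $\sum_j\ind_B(X_{k+j})$ is binomial with parameters $l$ and $P_X(B)$. So $\fagg(X)$ has conditional mean $A$ and conditional variance at most $A/(l\mu(B))\le C/(lv)$. This gives \eqref{var}.

By the definition of $B$,
\begin{equation}\label{key}
|f(y)-f_1(X)|\le\epsilon+|f_1(y)-f(y)|\qquad\text{for all } y\in B.
\end{equation}
If $\mu(B)<\infty$, averaging over $B$ yields
\begin{equation}\label{avg}
|A-f_1(X)|\le\epsilon+\frac1v\int_B|f_1-f| .
\end{equation}
This remains true if $\mu(B)=\infty$, in which case $A=0$. Indeed, if the integral is finite, \eqref{key} bounds the constant $|f_1(X)|-\epsilon$ on $B$ by $f+|f_1-f|$, which is integrable over $B$, so this constant cannot be positive. Now \eqref{bias} follows from \eqref{avg}, the triangle inequality and $|A-f(X)|\le C$.

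Finally, let $Z$ be the point of $[0,C]$ nearest to $f_1(X)$. Then $|f(X)-Z|\le\min\{C,|f_1(X)-f(X)|\}$. Since $Z$ is a bounded function of $\mathbf{f_k}(X)$ and conditional expectation is an orthogonal projection, $\|f(X)-T\|_2\le\|f(X)-Z\|_2$. This gives \eqref{proj}. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{th1}}

Fix $\epsilon>0$. By H1, $B$ contains the open ball of radius $\delta_0(\epsilon)$ about $X$, so Proposition \ref{main} applies with $v=\omega_d\delta_0(\epsilon)^d$. By H2 and Fubini's theorem, with probability one,
\begin{equation}\label{ae}
f_m\to f\quad\mu\text{-a.e.}\qquad\text{and}\qquad f_m(X)\to f(X),\qquad m=1,\dots,M.
\end{equation}
As $f_1$ and $f$ are densities, $\int|f_1-f|=2\int(f-f_1)^+$. This tends to $0$ a.s., because the last integrand is dominated by $f$. Hence $r\to0$ by bounded convergence, and \eqref{sum} gives \eqref{eps2}.

It remains to see that the limit exists under K1. By \eqref{var} and \eqref{proj},
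\begin{equation}\label{red}
\|\fagg(X)-T\|_2=\|A-f(X)\|_2+o(1),
\end{equation}
so it suffices to show that the bounded variable $A$ converges a.s. Write $a=f(X)$ and $B^*=B^*(\epsilon,X)$. By K1, $a\ne\epsilon$ a.s., and $\mu\{f=t\}=0$ for every $t\neq0$. The sets $\{f=a\pm\epsilon\}$ are therefore null, and \eqref{ae} gives $\ind_B\to\ind_{B^*}$ $\mu$-a.e. By dominated convergence and Fatou's lemma,
\begin{equation}\label{PB}
P_X(B)\to P_X(B^*),\qquad \liminf\mu(B)\ge\mu(B^*).
\end{equation}
If $a<\epsilon$, then $\mu(B^*)\ge\mu\{f<\epsilon\}=\infty$. If $a>\epsilon$, put $c=(a-\epsilon)/2$. Then $f_1-c\,\ind_B\ge0$ for large $k$, and Fatou's lemma gives $1-c\mu(B^*)\le1-c\limsup\mu(B)$. In both cases $\mu(B)\to\mu(B^*)\in[v,\infty]$, so $A\to P_X(B^*)/\mu(B^*)$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{th2}}

The choice of $v$ and \eqref{ae} are as before. Let $\Omega_\epsilon$ be the event that some bounded set contains $B$ for all large $k$. It is measurable, because $B$ is open and inclusion in a closed ball can be tested at rational points. By H3 and Fubini's theorem, $\mathbb{P}(\Omega_\epsilon)\uparrow1$ as $\epsilon\downarrow0$.

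Almost surely, the functions $\ind_B|f_1-f|$ tend to $0$ a.e.\ and are bounded by $\sup_k|f_1(X)|+\epsilon+C<\infty$. On $\Omega_\epsilon$ they eventually vanish outside a fixed bounded set, so their integrals tend to $0$. Thus $\limsup_l r\le C\,\mathbb{P}(\Omega_\epsilon^c)^{1/2}$, and the result follows from \eqref{sum}. \hfill$\square$

\bigskip
\noindent\textit{Proof of Proposition \ref{ex}}

The estimators are $3/2$-Lipschitz and converge pointwise to $f$, whose level sets are finite. This gives H1, H2 and K1. The conditions on $B^*$ in R hold for $\epsilon<f(x)$. In model 1, $B(\epsilon,x)$ is bounded for such $\epsilon$, because $f_1(x)>\epsilon$ and $f_1$ vanishes at infinity. In model 2 we have $2f_1-f_2=f$, so $B(\epsilon,x)\subset B^*(3\epsilon,x)$. This gives R and H3, with $\epsilon<f(x)/3$.

Keep the notation $a$ and $B^*$, and let $A^*=P_X(B^*)/\mu(B^*)$. The proofs of \eqref{red} and \eqref{PB} did not use that $f_1$ is a density, so both apply. Moreover $A^*\le a$. Indeed, $A^*=0$ if $a<\epsilon$. If $a>\epsilon$, then with $s=a-\epsilon$ and $t=\min\{a+\epsilon,1/2\}$,
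$$A^*=\frac{t-s}{\log(t/s)}\le\frac{s+t}{2}\le a .$$

Let $G=\{z:|mf(z)-a|<\epsilon\text{ for } m=1,\dots,M\}$, and let $k\to\infty$, through odd values in model 2. Each $y\in B^*$ eventually lies in $B\cap(-\infty,k/2)$, and for each $z\in G$ the point $z+k$ eventually lies in $B\cap(k/2,\infty)$. Applying Fatou's lemma to the two pieces, we get $\liminf\mu(B)\ge\mu(B^*)+\mu(G)$. By \eqref{PB},
$$\limsup A\le A':=\frac{P_X(B^*)}{\mu(B^*)+\mu(G)}\le A^*\le a .$$
Another application of Fatou's lemma gives $\liminf\E(a-A)^2\ge\E(a-A')^2$.

In model 1, $G=B^*$, so $A'\le a/2$ and $\E(a-A')^2\ge\frac14\int f^3=1/48$. In model 2, with $\epsilon<1/2$, the event $\epsilon<a<3\epsilon$ has positive probability. On it $G=\{a-\epsilon<f<(a+\epsilon)/2\}$ has positive measure, so $A'<A^*$. Hence $\E(a-A')^2>\E(a-A^*)^2$, whereas $A=A^*$ for even $k$. Both claims now follow from \eqref{red}. \hfill$\square$

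\end{document}
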